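# Greedy Optimization of Leaf-Constrained Subforests in Graphs without a Large Fan Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Constrained Leaves Optimal subForest problem (CLOF): given a graph on $n$ vertices with nonnegative vertex and edge costs, find a subforest of maximum cost with at most $k$ leaves and no isolated vertices. On trees, it is known that adding one leaf at a time greedily is optimal. We determine how far this principle extends when each step may also replace a bounded number of earlier leaves. Such a greedy algorithm is exact on a minor-closed class of graphs if and only if the class excludes some *fan*, that is, a path joined to one extra vertex. On every fixed minor-closed class excluding a fan, we solve CLOF in $\mathcal O(n)$ time for any given $k$, and compute the optimal values for all budgets up to $k$ in $\mathcal O(n+k\log k)$ time. This covers forests, cacti, and graphs whose cycles have bounded length. The constants depend on the excluded fan and are large in general. On the remaining minor-closed classes, with edge costs allowed, either computing all optimal values is equivalent to $(\max,+)$-convolution up to a logarithmic factor, or CLOF is NP-hard. The main tool is an exchange theorem for the leaves of two overlapping trees.

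**Keywords:** graph mining, greedy algorithms, exchange properties, graph minors, treewidth, phylogenetic diversity

## 1. Introduction

*Motivation.* Vandaele et al. (2020) introduced CLOF to extract a simple *backbone* from a graph. The problem is NP-hard in general. Their main theorem (Theorem 17) solves it on a tree: start from a longest path and repeatedly attach the most valuable remaining branch. A single run gives the optimum for every number of leaves, so that this number can be chosen afterwards. Their algorithm takes $\mathcal O(n\min(k,l)\,l)$ time on a tree with $l$ leaves, and its extension to forests takes time exponential in the number of components.

To use this theorem, one must break all cycles of the graph before optimizing. We ask which cycles can be kept without losing an exact greedy algorithm.

*Example.* Take a cycle whose edges $v_1v_2,v_2v_3,v_3v_4,v_4v_1$ have costs $5,10,1,10$. Add pendant edges $v_1x$, $v_2y$, $v_1z$ of costs $10,10,2$. The unique best subforest with at most three leaves has cost $43$ and leaves $x,y,z$. The unique best one with at most four leaves has cost $45$ and leaves $x,y,v_3,v_4$. Thus one cycle can already force us to give up an earlier leaf. We will show that the number of leaves given up in one step is bounded in terms of the largest fan minor, however many cycles the graph has.

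### 1.1 Contributions

- We prove an exchange theorem for two trees whose union has no large fan minor (Section 2.2). The leaves in which they differ can be divided into groups of bounded size, and any collection of groups can be exchanged without loss of total cost.
- We deduce that a greedy algorithm with boundedly many replacements per step is exact on graphs excluding a fixed fan minor, for all nonnegative vertex and edge costs. On these graphs, we solve CLOF in $\mathcal O(n)$ time, with a constant independent of $k$ (Section 2.3).
- We show that no bound on the number of replacements suffices on subgraphs of fans with edge costs. This leads to a classification of all minor-closed classes (Section 2.4).

### 1.2 Related Work

We first discuss results on trees, then results on graphs with cycles, and finally the origin of our tools.

#### 1.2.1 Subtrees of Trees

For edge costs on a tree, CLOF is the maximization of *phylogenetic diversity*. The optimality of the greedy algorithm was proved in that setting by Steel (2005) and Pardi and Goldman (2005), and Spillner et al. (2008) gave an $\mathcal O(n)$ algorithm. In facility location, Shioura and Uno (1997) obtained linear time for the closely related $k$-tree core problem. Hence, linear time on trees is not new. We obtain it on every class excluding a fan minor, of which forests are the first case.

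#### 1.2.2 Graphs with Cycles

On graphs of bounded treewidth, standard dynamic programming (Cygan et al., 2015, Chapter 7) with a counter for the leaves solves CLOF in $\mathcal O(nk)$ time. We know of no better earlier bound even for cacti.

Phylogenetic diversity has also been extended to directed networks (Bordewich et al., 2022). Jones and Schestag (2026) give algorithms parameterized by treewidth, and Schestag and Weller (2026) prove a greedy algorithm exact on a class of ultrametric level-1 networks. These works optimize different objectives, which do not select an undirected subforest.

Cygan et al. (2019) relate several cardinality-constrained problems to $(\max,+)$-convolution. Alman and Vassilevska Williams (2026) recently gave a truly subquadratic algorithm for this convolution on polynomially bounded integers. We state our result as an equivalence and assume no hardness hypothesis.

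#### 1.2.3 Exchange Properties and Other Tools

Our exchange property is modeled on valuated matroids (Dress and Wenzel, 1990) and strongly base orderable matroids (see Schrijver, 2003), with groups of bounded size in place of pairs. Graphs and matroids excluding a fan have been studied structurally by Gollin et al. (2021) and Claus et al. (2026). We prove the structure we need directly, using depth-first search and the overlapping paths, or *vines*, that go back to Dirac (1952). The passage from exchanges to nearby optima uses the one-dimensional Steinitz argument, as in Eisenbrand and Weismantel (2020). One step of our linear-time algorithm is a parametric search of the kind developed by Megiddo (1983) and, for bounded treewidth, by Fernández-Baca and Slutzki (1997).

## 2. Methods

Section 2.1 defines the problem and the greedy algorithm. Section 2.2 presents the exchange theorem, and Section 2.3 its algorithmic consequences. Section 2.4 shows that fans are exactly the obstruction.

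### 2.1 CLOF and the Greedy Algorithm with Replacements

All graphs are finite and simple. A *subforest* is an acyclic subgraph without isolated vertices, possibly empty, and a *subtree* is a nonempty connected subforest. We write $L(F)$ for the set of vertices of degree one in $F$, and $\triangle$ for symmetric difference. Running times count arithmetic operations and comparisons at unit cost.

**Definition 1** *(CLOF). Let $G=(V,E)$ be a graph on $n$ vertices and $f:V\cup E\to\mathbb R_{\ge0}$. The cost $f(F)$ of a subgraph is the sum of $f$ over its vertices and edges. Given $0\le k\le n$, CLOF asks for a subforest of maximum cost with at most $k$ leaves. We denote this cost by $\mathrm{OPT}(k)$.*

Isolated vertices are excluded because they would collect vertex costs without using any leaves. In a connected graph, every nonempty subforest extends to a subtree without new leaves (Lemma B.3). On trees, Definition 1 therefore contains both the vertex and the edge version of the problem solved by Theorem 17 of Vandaele et al. (2020).

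For $S\subseteq V$, put
$$\varphi(S):=\max\{f(F): F\text{ is a subforest of }G,\ L(F)\subseteq S\}.$$
Then $\mathrm{OPT}(k)=\max_{|S|=k}\varphi(S)$. We call $S$ *optimal* if $\varphi(S)=\mathrm{OPT}(|S|)$.

**Definition 2** *The $\rho$-greedy algorithm starts from $S_0=\emptyset$. Given $S_k$, it chooses $S_{k+1}$ to maximize $\varphi$ among the sets of size $k+1$ that omit at most $\rho$ elements of $S_k$. It is* exact *on a class of graphs if every $S_k$ is optimal, for all graphs in the class, all costs, and all ways of breaking ties.*

The known greedy algorithm on trees takes steps with $\rho=0$, starting from an optimal pair.

**Definition 3** *The fan $\mathrm{Fan}_p$ consists of a path on $p$ vertices and one further vertex adjacent to all of them. The* fan number *$\operatorname{fan}(G)$ is the largest $p$ such that $\mathrm{Fan}_p$ is a minor of $G$.*

Forests are the graphs of fan number at most $1$, and cacti have fan number at most $2$. More generally, $\operatorname{fan}(G)\le\gamma+1$ if every block $B$ has *cyclomatic number* $|E(B)|-|V(B)|+1\le\gamma$. Also, $\operatorname{fan}(G)\le q$ if no cycle is longer than $q+1$, for $q\ge1$. The graphs $K_{3,n}$ show that a bounded fan number allows arbitrarily large 3-connected graphs.

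### 2.2 Exchanging Leaves between Two Trees

The following property does not involve any costs. Unions and intersections of graphs are taken on both vertices and edges.

**Definition 4** *Let each of $T_1,T_2$ be a subtree of a graph or be empty. The pair $(T_1,T_2)$ is $c$-*splittable *if $L(T_1)\triangle L(T_2)$ has a partition into parts of size at most $c$ such that, for every union $Z$ of parts, there are subforests $F_1,F_2$ with*
$$F_1\cup F_2=T_1\cup T_2,\qquad F_1\cap F_2\supseteq T_1\cap T_2,\qquad L(F_i)\subseteq L(T_i)\triangle Z\quad(i=1,2).\tag{1}$$

For an integer $q\ge1$, let
$$M(q):=(312q^2)^{q+1},\qquad c(q):=(4q+9)^{M(q)}.$$

**Theorem 5** *If $\operatorname{fan}(T_1\cup T_2)\le q$, then $(T_1,T_2)$ is $c(q)$-splittable.*

**Proof** See Appendix B. ■

The idea is to find a region that contains a few of the differing leaves, and in which the two trees can trade places. Without a large fan, many such leaves force either many regions attached to a small set of vertices, or a long sequence of regions in series. In both cases one of the regions is suitable, and we remove it and continue by induction.

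The constant is much smaller when blocks have few cycles.

**Proposition 6** *If every block of $T_1\cup T_2$ has cyclomatic number at most $\gamma$, where $\gamma\ge1$, then $(T_1,T_2)$ is $4\gamma$-splittable.*

**Proof** See Appendix B. ■

**Corollary 7** *Let $\operatorname{fan}(G)\le q$ and $S_1,S_2\subseteq V$. Then $S_1\triangle S_2$ has a partition into parts of size at most $c(q)$ such that every union $Z$ of parts satisfies*
$$\varphi(S_1\triangle Z)+\varphi(S_2\triangle Z)\ge\varphi(S_1)+\varphi(S_2).\tag{2}$$

**Proof** See Appendix B. ■

### 2.3 Solving CLOF in Graphs without a Large Fan

We can now state the extension of the greedy theorem.

**Theorem 8** *(A greedy solution beyond trees). Let $\operatorname{fan}(G)\le q$, and let $f$ be any nonnegative cost on the vertices and edges of $G$. For every optimal set $S\ne V$, there is an optimal set $S'$ with $|S'|=|S|+1$ and $|S\setminus S'|<c(q)^2$. In particular, the $c(q)^2$-greedy algorithm is exact on graphs of fan number at most $q$.*

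**Proof** See Appendix B. ■

A greedy step does not require enumerating the possible replacements. It can be carried out in logarithmic time, and for a single budget, all but a bounded number of steps can be skipped.

**Theorem 9** *Fix $q\ge1$. On graphs of fan number at most $q$ with nonnegative costs, there are deterministic algorithms that, given $k$,*

1. *compute $\mathrm{OPT}(0),\dots,\mathrm{OPT}(k)$, and the successive changes in a sequence of optimal sets $S_0,\dots,S_k$, in $\mathcal O(n+k\log k)$ time;*
2. *compute an optimal subforest with at most $k$ leaves in $\mathcal O(n)$ time.*

*The implied constants depend only on $q$.*

**Proof** See Appendix A. ■

**Remark 10** *If every block of $G$ has cyclomatic number at most $\gamma$, where $\gamma\ge1$, then Proposition 6 lets us replace $c(q)$ by $4\gamma$ in Corollary 7, Theorem 8, and the algorithms. For cacti, this constant is $4$. The term $k\log k$ is the cost of sorting: on a star with edge costs, the successive gains after the first path list the next largest edge costs in order.*

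### 2.4 The Limits of the Greedy Approach

The $(\max,+)$-*convolution* of $(a_i)_{i=0}^N$ and $(b_j)_{j=0}^N$ is the sequence $(\max_{i+j=m}(a_i+b_j))_{m=0}^{2N}$. We may assume that both sequences are nonnegative and nondecreasing, by adding the same affine function of the index to each. Fans can encode this operation.

**Theorem 11** *Let $a,b$ be nonnegative nondecreasing sequences indexed by $0,\dots,N$, where $N\ge1$. In $\mathcal O(N)$ time, one can construct a subgraph of $\mathrm{Fan}_{4N+2}$ with positive edge costs and zero vertex costs, disjoint vertex sets $V_a,V_b$, and numbers $\Gamma,\Lambda$, such that*
$$\mathrm{OPT}(2N+2-m)=\Gamma-m\Lambda+\max_{i+j=m}(a_i+b_j)\qquad(0\le m\le2N).\tag{3}$$
*Every optimal subforest for this budget has $N+1-i$ leaves in $V_a$ and $N+1-j$ leaves in $V_b$, for some pair $(i,j)$ attaining the maximum.*

**Proof** See Appendix B. ■

**Corollary 12** *For no $\rho$ is the $\rho$-greedy algorithm exact on all subgraphs of fans.*

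**Proof** Take $N\ge\rho+2$, $a=(0,\dots,0,2)$ and $b=(0,\dots,0,1,1)$. The unique maximizing pair is $(N,0)$ for $m=N$, and $(0,N-1)$ for $m=N-1$. The optimal subforests use their whole budget of leaves. Hence, every optimal set of size $N+2$ has $N+1$ vertices in $V_b$, while every optimal set of size $N+3$ has two. At least $N-1>\rho$ vertices must be dropped. ■

Together, these results classify the minor-closed classes.

**Theorem 13** *Let $\mathcal C$ be a minor-closed class of graphs, with arbitrary nonnegative vertex and edge costs allowed. The $\rho$-greedy algorithm is exact on $\mathcal C$ for some $\rho$ if and only if $\mathcal C$ excludes a fan. Moreover, the following hold.*

1. *If $\mathcal C$ excludes a fan, then CLOF is solvable on $\mathcal C$ in $\mathcal O(n)$ time, and all values $\mathrm{OPT}(k)$ can be computed in $\mathcal O(n\log n)$ time.*
2. *If $\mathcal C$ contains all fans but not all planar graphs, then computing all values $\mathrm{OPT}(k)$ on $\mathcal C$ is equivalent to $(\max,+)$-convolution up to a logarithmic factor, in the sense of Theorem 11 and Proposition A.2.*
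3. *If $\mathcal C$ contains all planar graphs, then CLOF is NP-hard on $\mathcal C$, even for $k=2$.*

**Proof** The first assertion follows from Theorem 8 and Corollary 12, and item 1 from Theorem 9. Graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986), so item 2 follows from Theorem 11 and Proposition A.2. For item 3, we use the observation of Vandaele et al. (2020) that CLOF with $k=2$ contains the longest path problem. Deciding whether a planar graph has a Hamiltonian path is NP-complete (Garey et al., 1976). ■

## 3. Discussion and Conclusion

On a tree, the greedy algorithm never has to revise a choice. We have shown that a bounded amount of revision suffices whenever a fan is excluded as a minor, and that this condition is necessary among minor-closed classes. The same exchange property removes the factor $k$ from the running time of dynamic programming. Treewidth alone does not explain this behavior, since fans have treewidth at most two.

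The results are theoretical, and we report no experiments. Our general constant is doubly exponential in $q\log q$, and on trees the classical algorithms remain simpler and need no replacements.

## 4. Further Work

*Constants.* We do not know the smallest valid value of $c(q)$. It may be far below our bound.

*Vertex costs.* The positive results allow both kinds of costs, but Theorem 11 uses edge costs. With vertex costs alone, the greedy approach may extend to further classes.

*Applications.* Proposition 6 suggests replacing the intermediate forest in backbone inference by a cactus, so that the optimization itself decides where to break cycles. Whether this improves the inferred backbones remains to be tested.

## Appendix A. Algorithms and Computational Costs

This appendix uses Corollary 7 and Theorem 8, whose proofs in Appendix B do not depend on it. Both appendices use the following observation, which follows by contracting edges.

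> $(\ast)$ If $\operatorname{fan}(G)\le q$, then a connected subgraph of $G$ has at most $q$ neighbors on any path disjoint from it.

In a depth-first search (DFS) forest, let $D_x$ be the set of descendants of $x$, including $x$. Its outside neighborhood $N(D_x)$ lies on the path of proper ancestors of $x$. Thus $|N(D_x)|\le q$ by $(\ast)$. The bags $\{x\}\cup N(D_x)$ show that $G$ has treewidth at most $q$.

We first put the standard dynamic program in a convenient form.

**Lemma A.1** *Fix $w$. Given a graph of treewidth at most $w$ with costs $f$, one can construct in $\mathcal O(n)$ time a rooted tree with $\mathcal O(n)$ nodes, depth $\mathcal O(\log n)$, and at most two children per node, with the following data.*

- *Each node has $\mathcal O(1)$ states, and the root has one.*
- *Each node has $\mathcal O(1)$ rules. A rule specifies a state of the node, a state of each child, and a cost.*
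- *Each vertex $v$ is assigned to a node of its own, whose rules also specify whether $v$ is selected.*

*Call a choice of one rule per node with matching states a* run. *For every $S\subseteq V$, the maximum total cost of a run selecting exactly $S$ is $\varphi(S)$.*

**Proof** By Bodlaender (1996) and Bodlaender and Hagerup (1998), a binary tree decomposition of width at most $3w+2$, depth $\mathcal O(\log n)$ and size $\mathcal O(n)$ can be found in linear time. Replacing each node by boundedly many nodes makes it *nice*. This means that the root and leaf bags are empty, and each internal node introduces a vertex, introduces an edge, forgets a vertex, or joins two equal bags. Every edge is introduced once and every vertex is forgotten once.

For an acyclic set of edges introduced at or below a node, the state records which bag vertices it connects, and their degrees truncated at two. These data determine whether adding an edge or joining two partial solutions creates a cycle, and they determine the resulting state. Choosing an edge $e$ contributes $f(e)$. Assign $v$ to the node that forgets it. There we add $f(v)$ if its degree is positive. Selecting $v$ is mandatory if its degree is one, and optional otherwise. Runs then correspond to pairs $(F,S)$ with $L(F)\subseteq S$, and have cost $f(F)$. ■

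Below, the vertices *under* a node are those assigned to it or to its descendants.

**Proof of Theorem 9** Put $c=c(q)$ and $\rho=c^2$.

*Item 1.* Let $S$ be the current set. For each node, each state, and all $0\le\alpha\le\rho$ and $0\le\beta\le\rho+1$, store the best cost of a partial run that drops $\alpha$ vertices of $S$ and selects $\beta$ vertices outside $S$, among the vertices under the node. Each table has constant size and is computed from those of the children in constant time. Initialization takes $\mathcal O(n)$ time for any $S$.

The best root entry with $\beta=\alpha+1$ gives a $\rho$-greedy step. To find the changed vertices, trace this entry downwards, entering a child only if its entry has $\alpha+\beta>0$. This visits at most $2\rho+1$ paths from the root. Only the tables on these paths change when $S$ is updated. Each step thus takes $\mathcal O(\log n)$ time, and preserves optimality by Theorem 8. Finally, $n+k\log n=\mathcal O(n+k\log k)$, since $k\log(n/k)=\mathcal O(n)$.

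*Item 2.* Given an optimal set, Lemma A.1 recovers a corresponding subforest in linear time. We may therefore assume $0<k<n$, and look for an optimal set of size $k$. There are three steps.

*Step 1: finding a price for leaves.* Consider the convex piecewise linear function
$$g(\lambda):=\lambda k+\max_{S\subseteq V}\bigl(\varphi(S)-\lambda|S|\bigr).$$
It tends to infinity in both directions. Its one-sided derivatives show that $\lambda$ minimizes $g$ exactly when $k$ lies between the smallest and the largest size of a maximizing set. We find a minimizer in linear time, following the approach of Fernández-Baca and Slutzki (1997).

Maintain an open interval $J$ containing all minimizers, and a tree of maximum degree three. Each edge of this tree carries a state variable with $\mathcal O(1)$ values. Each node carries a table indexed by the states on its incident edges, whose entries are $-\infty$ or maxima of at most two affine functions of $\lambda$. The invariant is that, on $J$, the maximum over all states of the sum of the entries equals $g(\lambda)-\lambda k$. Lemma A.1 provides such a tree for $J=\mathbb R$.

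If the current tree has $N$ nodes, we can *test* any $\lambda\in J$ in $\mathcal O(N)$ time, by computing the optimum together with its smallest and largest slope. A test either finds a minimizer or shrinks $J$ to one side of $\lambda$.

Suppose $N\ge2$. At least $N/2$ nodes have degree at most two, so at least $N/4$ edges are incident with such a node. Each of these edges meets at most three others. Hence, we can greedily find a matching of at least $N/16$ of them. Contracting matching edges preserves the degree bound.

For each matching edge, merge the two tables by maximizing over their shared state. The merged entries are maxima of $\mathcal O(1)$ affine functions, so the merged table has at most $b$ breakpoints, for a constant $b$. Repeatedly test the median of all these breakpoints that remain in $J$, counted with multiplicity. After $\lceil\log_2(2b)\rceil$ tests, at least half of the merged tables have no breakpoint in $J$. Contract the corresponding edges. Their finite entries are now affine on $J$, so the invariant is preserved.

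With linear-time median selection, this round takes $\mathcal O(N)$ time and removes at least $N/32$ nodes. When one node remains, a minimizer can be read off. We thus obtain a minimizer $\lambda^*$ in $\mathcal O(n)$ time.

*Step 2: resolving ties.* Let $\mathcal B$ be the family of sets maximizing $\varphi(S)-\lambda^*|S|$. All its members are optimal. Number the vertices $v_1,\dots,v_n$ by a postorder of the tree in Lemma A.1. For $0\le t\le n$, let
$$p_t(S):=|S\cap\{v_1,\dots,v_t\}|-(n+1)\,|S\cap\{v_{t+1},\dots,v_n\}|,$$
and let $\mathcal B_t$ consist of the maximizers of $p_t$ in $\mathcal B$. The value $p_t(S)$ determines $|S|$, so all members of $\mathcal B_t$ have the same size $\sigma_t$. By Step 1, $\sigma_0\le k\le\sigma_n$.

We claim that $|\sigma_{t+1}-\sigma_t|\le c$. Apply Corollary 7 to $S\in\mathcal B_t$ and $S'\in\mathcal B_{t+1}$. Let $Z$ be the union of the parts not containing $v_{t+1}$. Exchanging $Z$ preserves $|S|+|S'|$, so (2) puts both $S\triangle Z$ and $S'\triangle Z$ in $\mathcal B$. Since $p_t$ and $p_{t+1}$ agree on subsets of $Z$,
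$$p_t(S\triangle Z)+p_{t+1}(S'\triangle Z)=p_t(S)+p_{t+1}(S').$$
It follows that $S\triangle Z\in\mathcal B_t$. This set differs from $S'$ in at most one part, which proves the claim.

Binary search finds $t$ with $\sigma_t\le k\le\sigma_{t+1}$. It only has to preserve these inequalities at the two ends of the search interval, so no monotonicity is needed. To evaluate $\sigma_t$, run the dynamic program with the lexicographic objective $(\varphi(S)-\lambda^*|S|,\ p_t(S))$. Precompute all tables for $t=0$ and $t=n$. The vertices under a node are consecutive, so one of its two precomputed tables applies unless both $v_t$ and $v_{t+1}$ are under it. There are $\mathcal O(\log n)$ such nodes. The search therefore takes $\mathcal O(n+\log^2n)$ time in total.

*Step 3: finishing greedily.* Recover a set $S\in\mathcal B_t$. It is optimal, and $k-c\le|S|\le k$. At most $c$ steps of the algorithm in item 1 now give an optimal set of size $k$. ■

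**Proposition A.2** *Suppose that $(\max,+)$-convolution of sequences of length at most $N$ takes time $C(N)$, where $C(N)/N$ is nondecreasing. On graphs of any fixed treewidth, all values $\mathrm{OPT}(k)$ can then be computed in $\mathcal O(C(n+1)\log n)$ time.*

**Proof** For each node and state in Lemma A.1, store the best cost for every number of selected vertices. A node $x$ with $n_x$ vertices under it requires $\mathcal O(1)$ convolutions, shifts and pointwise maxima of sequences of length at most $n_x+1$. Infeasible entries are represented by a sufficiently negative number. At each depth, $\sum_x(n_x+1)=\mathcal O(n)$, so the work at that depth is $\mathcal O(C(n+1))$. ■

## Appendix B. Theorems and Proofs

We start with two facts about trees.

**Lemma B.3** *Let $F$ be a nonempty subforest of a connected graph, and let $U$ be a set of vertices. There is a subtree $T\supseteq F$ containing $U$ with $L(T)\subseteq L(F)\cup U$.*

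**Proof** Extend $F$ to a spanning tree and repeatedly delete leaves outside $V(F)\cup U$. A remaining leaf in $V(F)$ is a leaf of $F$, since $F$ has no isolated vertices. ■

**Lemma B.4** *If $T_1$ and $T_2$ have no common vertex, then $(T_1,T_2)$ is $3$-splittable.*

**Proof** For each nonempty $T_i$, list its leaves $\ell_1,\dots,\ell_p$ in cyclic order around a plane drawing, and put $h=\lfloor p/2\rfloor$. Form the parts $\{\ell_j,\ell_{j+h}\}$ for $1\le j\le h$, adding $\ell_p$ to the first part if $p$ is odd.

Every edge separates the leaves into two nonempty cyclic intervals. One of these has at most $h$ elements and thus contains no whole part. Hence, the subtrees spanned by the parts cover $T_i$.

Given $Z$, let $F_i$ be the union of the subtrees spanned by the parts contained in $L(T_i)\triangle Z$. These are subforests of the forest $T_1\cup T_2$, and they satisfy (1). ■

The next two lemmas are the reductions used in the induction. In both, $T_1,T_2$ are subtrees, $G=T_1\cup T_2$, and $A=L(T_1)\triangle L(T_2)$. We call a vertex set $W$ *removable* if $T_1-W$ and $T_2-W$ are subtrees with a common vertex, and $L(T_i-W)=L(T_i)\setminus W$ for both $i$.

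**Lemma B.5** *If $W$ is removable, $|A\cap W|\le c$, and $(T_1-W,T_2-W)$ is $c$-splittable, then so is $(T_1,T_2)$.*

**Proof** Add $A\cap W$, if nonempty, as a new part to the partition of $A\setminus W$. Given a union $Z$ of parts, let $O_1,O_2$ satisfy (1) for the smaller pair and $Z\setminus W$. Both are nonempty, because they contain the common vertices of that pair. Put $\pi(i)=3-i$ if $Z$ meets $W$, and $\pi(i)=i$ otherwise.

Let $K_i$ be the subforest formed by the edges of $T_i$ with an end in $W$. Since $T_i$ and $T_i-W$ are trees, each component of $K_i$ has exactly one vertex outside $W$. Let $U_i$ be the set of these vertices.

The graph $G-W$ is connected. By Lemma B.3, extend $O_i$ within it to a subtree containing $U_{\pi(i)}$, and then attach $K_{\pi(i)}$. The result $F_i$ is a tree in which no vertex of $U_{\pi(i)}$ is a leaf. Its leaves outside $W$ therefore belong to $L(O_i)$. Its leaves in $W$ form the set $L(T_{\pi(i)})\cap W=(L(T_i)\triangle Z)\cap W$.

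The union and intersection conditions in (1) hold in $G-W$ by the choice of $O_1,O_2$. They hold for the remaining vertices and edges because $K_1,K_2$ were either kept or interchanged. ■

**Lemma B.6** *Let $H$ be an induced subgraph of $G$ containing distinct vertices $s,t$, and put $W=V(H)\setminus\{s,t\}$. Suppose that every edge with an end in $W$ lies in $H$, and that $|A\cap W|\le c$. Suppose also that, for both $i$, the graph $K_i=T_i\cap H$ is a tree containing $s$ and $t$, and $T_i$ has an edge outside $H$ at each of $s,t$. Let $T_i^*$ arise from $T_i$ by replacing $K_i$ with the edge $st$.*

*Then $T_i^*$ is a tree with leaf set $L(T_i)\setminus W$, and $T_1^*\cup T_2^*$ is a minor of $G$. If $(T_1^*,T_2^*)$ is $c$-splittable, then so is $(T_1,T_2)$.*

**Proof** The replacement preserves connectivity and acyclicity. The vertices $s,t$ have degree at least two both before and after it, and the other degrees outside $W$ do not change. Contracting an $s$–$t$ path in $H$ to an edge shows that the union is a minor of $G$.

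Define the partition, the subforests $O_1,O_2$ and the map $\pi$ as in the preceding proof. Both $O_i$ contain $st$, since this edge lies in $T_1^*\cap T_2^*$. Let $F_i$ arise from $O_i$ by replacing $st$ with $K_{\pi(i)}$. This creates no cycle and does not decrease the degrees of $s$ and $t$. The vertices of $W$ have the same degrees as in $T_{\pi(i)}$, which gives the leaf condition in (1). The other two conditions hold outside $H$ by the choice of $O_1,O_2$, and inside $H$ because $K_1,K_2$ were kept or interchanged. ■

We now locate the regions to which these reductions will apply.

**Definition B.7** *A* strip *in $G$ consists of connected induced subgraphs $H_1,\dots,H_{11}$, called pieces, and distinct vertices $s_0,\dots,s_{11}$, such that:*

- *$H_j$ contains $s_{j-1}$ and $s_j$;*
- *$H_j$ and $H_{j+1}$ share only $s_j$, and nonconsecutive pieces are disjoint;*
- *every edge of $G$ incident with a vertex of the strip other than $s_0,s_{11}$ lies in a piece.*

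*The* interior *of $H_j$ is $W_j:=V(H_j)\setminus\{s_{j-1},s_j\}$.*

**Lemma B.8** *Let $\operatorname{fan}(G)\le q$, let $P$ be a path in $G$, and let $I_0$ be a subpath on which more than $M(q)$ vertices are marked. Then $G$ has a strip that meets $P$ only in $I_0$ and has all $s_j$ on $I_0$, such that each $W_j$ contains a marked vertex together with all components of $G-P$ adjacent to that vertex.*

**Proof** Suppose there is no such strip. Order the vertices along $P$ and use interval notation. Call two vertices of $P$ *linked* if they are adjacent or have neighbors in the same component of $G-P$.

A nonempty prefix of $P$, together with the components of $G-P$ adjacent to it, is connected. By $(\ast)$, at most $q$ later vertices are linked to a vertex of the prefix. The symmetric statement holds for suffixes. For a nonempty interval $I\subseteq I_0$, this has two consequences. First, at most $2q$ vertices of $I$ are *exposed*, meaning linked to a vertex outside $I$. Second, the number $h(I)$ of vertices after $I$ that are linked to a vertex before $I$ is at most $q$.

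Put $K=312q^2$. We prove by downward induction on $h(I)$ that
$$I\text{ contains at most }K^{q+1-h(I)}\text{ marked vertices}.\tag{4}$$
For $I=I_0$, this is a contradiction.

Call $x\in I$ a *cut point* if no linked pair $y,z\in I$ satisfies $y<x<z$. A *gap* is a maximal interval in $I$ without cut points. The gaps and the single cut points partition $I$ into *cells*.

*Claim 1. At most $104q$ cells contain a marked vertex.*

Deleting the at most $2q$ cells with an exposed vertex leaves at most $2q+1$ runs of consecutive cells. Suppose that one run contains $35$ cells $C_1,\dots,C_{35}$ with marked vertices, listed in order. Any two gaps are separated by a cut point. So for $0\le j\le11$, we can choose a cut point $s_j$ in the stretch from $C_{3j+1}$ through $C_{3j+2}$. Then $C_{3j}\subseteq(s_{j-1},s_j)$ for $1\le j\le11$, and no vertex of $[s_0,s_{11}]$ is exposed.

Consider a component of $G-P$ with a neighbor in $(s_0,s_{11})$. All its neighbors lie in $I$, and no $s_j$ lies strictly between two of them. Hence, they all lie in one interval $[s_{j-1},s_j]$. Assign the component to one such $j$. In the same way, an edge between vertices of $P$ with an end in $(s_0,s_{11})$ has both ends in one such interval.

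Let $H_j$ be induced by $[s_{j-1},s_j]$ and the components assigned to $j$. This is a strip of the required kind, contrary to our assumption. Thus at most $34(2q+1)+2q\le104q$ cells contain a marked vertex.

*Claim 2. Each gap is covered by at most $2q+1$ nonempty intervals $(y,z)$ with $y,z\in I$ linked.*

By definition, the gap is covered by such intervals, and any such interval that meets the gap lies inside it. Take a cover $(y_1,z_1),\dots,(y_l,z_l)$ with $l$ minimum, and assume $l\ge2$. No interval contains another, so we can order them with both endpoints strictly increasing. For $i<l$, the vertex $z_i$ lies in the gap and must be covered, which gives $y_{i+1}<z_i$. For $i\le l-2$ we have $z_i\le y_{i+2}$, since otherwise interval $i+1$ is redundant. Therefore
$$y_1<y_2<z_1\le y_3<z_2\le\cdots\le y_l<z_{l-1}<z_l.\tag{5}$$

Choose a $y_i$–$z_i$ path $R_i$ with no inner vertex on $P$. Two paths $R_i,R_j$ with $i<j$ cannot use the same component of $G-P$, since then $(y_i,z_j)$ could replace both intervals. By (5),
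$$Q_1=R_1\cup P[z_1,y_3]\cup R_3\cup\cdots,\qquad Q_2=R_2\cup P[z_2,y_4]\cup R_4\cup\cdots$$
are disjoint paths, and both avoid the intervals $(y_{i+1},z_i)$. Add to $Q_2$ the intervals $(y_{i+1},z_i)$ for odd $i<l$. The resulting vertex set is connected, disjoint from $Q_1$, and adjacent to $z_i\in V(Q_1)$ for each odd $i<l$. By $(\ast)$, $\lfloor l/2\rfloor\le q$, which proves the claim.

Each interval $J=(y,z)$ in Claim 2 satisfies $h(J)\ge h(I)+1$. Indeed, $h(J)$ counts every vertex counted by $h(I)$, and also counts $z\in I$. If $h(I)=q$, there are consequently no gaps, and Claim 1 gives (4). Otherwise, by induction, each cell contains at most $3qK^{q-h(I)}$ marked vertices. Since $104q\cdot3q=K$, Claim 1 again gives (4). ■

**Lemma B.9** *Let $G$ be connected with $\operatorname{fan}(G)\le q$, let $r$ be a vertex, and let $A$ be a set of more than $c=c(q)$ vertices. Then at least one of the following holds.*

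1. *There is a set $X\ni r$ with $|X|\le q+2$, such that at least $4q+9$ components of $G-X$ each contain between $1$ and $c$ vertices of $A$.*
2. *There is a strip avoiding $r$ in which each $W_j$ contains between $1$ and $c$ vertices of $A$.*

**Proof** Take a DFS tree rooted at $r$, and put $\nu(x)=|D_x\cap A|$. Choose $v$ with $\nu(v)>c$ such that $\nu(x)\le c$ for all proper descendants $x$ of $v$.

Suppose some $x\in D_v$ has at least $4q+9$ children $y$ with $\nu(y)>0$. Put $X=\{r,x\}\cup N(D_x)$. Then $|X|\le q+2$, and the sets $D_y$ are components of $G-X$. This is the first outcome.

Otherwise, walk down from $v$, always moving to a child with the largest value of $\nu$, as long as this value is positive. The last vertex lies in $A$ and has $\nu=1$. Let $P$ be the tree path from $r$ to this vertex, and let $I_0$ be its part strictly below $v$. Mark $x\in I_0$ if $x\in A$, or if $x$ has a child $y$ outside $P$ with $\nu(y)>0$. In the latter case, $D_y$ is a component of $G-P$.

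A step of the walk from $x$ to $x'$ satisfies
$$\nu(x)\le1+(4q+8)\nu(x')\le(4q+9)\nu(x').$$
Moreover, $\nu(x)=\nu(x')$ unless $x=v$ or $x$ is marked. The last vertex is marked and starts no step. So if $\mu$ vertices are marked, then $c<\nu(v)\le(4q+9)^\mu$, and hence $\mu>M(q)$.

Lemma B.8 gives a strip avoiding $r$ in which every $W_j$ meets $A$. The tree path from a vertex of $W_j$ to $r$ passes through $s_{j-1}$ or $s_j$. Thus $W_j\subseteq D_{v'}$, where $v'$ is the first vertex of $I_0$, and $|W_j\cap A|\le c$. ■

**Proof of Theorem 5** Put $c=c(q)$, $G=T_1\cup T_2$ and $A=L(T_1)\triangle L(T_2)$. We use induction on $|A|$. If $|A|\le c$, take $A$ as the only part, or no part if it is empty. Then (1) holds by keeping or interchanging the trees.

Let $|A|>c$. By Lemma B.4, we may assume that the trees have a common vertex $r$. Root both trees at $r$ and apply Lemma B.9.

*Case 1: the first outcome holds.* For each $i$ and each $x\in X\cap V(T_i)$, *protect* $\min(2,\deg_{T_i}(x))$ neighbors of $x$ in $T_i$, including its parent if $x\ne r$. At most $4q+8$ vertices are protected. Hence, some component of $G-X$ has a vertex set $W$ with $1\le|A\cap W|\le c$ and no protected vertex.

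A vertex outside $W$ with a neighbor in $W$ belongs to $X$. Therefore, no vertex of $T_i-W$ has its parent in $W$, and $T_i-W$ is a tree containing $r$. Deleting $W$ also preserves all remaining degrees truncated at two. Thus $W$ is removable, and induction and Lemma B.5 complete this case.

*Case 2: the second outcome holds.* Say that $T_i$ *crosses* $H_j$ if $T_i\cap H_j$ contains an $s_{j-1}$–$s_j$ path. If $T_i$ has an edge in $H_j$, then its path from that edge to $r$ reaches $s_0$ or $s_{11}$ within the strip. So $T_i$ crosses all pieces before $H_j$, or all pieces after it.

Consequently, if $H_\alpha$ and $H_\beta$ are the first and last pieces not crossed by $T_i$, then $T_i$ has no edge in $H_j$ for $\alpha<j<\beta$. For each tree that fails to cross some piece, discard the indices $\alpha-1,\alpha,\beta,\beta+1$. At most eight indices are discarded, so some $j\in\{2,\dots,10\}$ remains. Each tree either crosses all of $H_{j-1},H_j,H_{j+1}$, or has no edge in $H_j$. At least one tree is of the first kind, since $G=T_1\cup T_2$.

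Suppose both trees are of the first kind. Each vertex of $T_i\cap H_j$ is joined within this graph to $s_{j-1}$ or $s_j$, by the start of its path to $r$. As $T_i$ crosses $H_j$, the graph $T_i\cap H_j$ is a tree containing both. The crossings of the neighboring pieces provide edges outside $H_j$ at $s_{j-1}$ and $s_j$. So Lemma B.6 applies to $H_j$. The union of the reduced pair has fan number at most $q$, and its leaf sets differ in $A\setminus W_j\subsetneq A$. We are done by induction.

Otherwise, say that $T_2$ has no edge in $H_j$. Then it has no vertex in $W_j$. Take $a\in A\cap W_j$, which is a leaf of $T_1$. The path in $T_1$ from $a$ to the $s_{j-2}$–$s_{j+1}$ path of $T_1$ ends at a vertex of degree at least three in $T_1$, and all its earlier vertices lie in $W_j$. Let $W$ consist of the vertices on this path before its first vertex of degree at least three in $T_1$. Then $W$ is removable and $A\cap W=\{a\}$. Induction and Lemma B.5 finish the proof. ■

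**Proof of Proposition 6** We use induction on the number of edges of $G=T_1\cup T_2$. The hypothesis on blocks passes to subgraphs. By Lemma B.4, we may assume that the trees have a common vertex.

Suppose deleting a vertex $x$ separates two common vertices $y,z$. Write $G=G'\cup G''$, where the two graphs share only $x$, with $y$ in $G'$ and $z$ in $G''$. Both trees have an edge at $x$ on each side. Apply induction to their restrictions to $G'$ and to $G''$, combine the two partitions, and delete $x$ from the parts. The subforests given by (1) on the two sides all contain $x$. Gluing them at $x$ gives subforests in which $x$ is not a leaf, and these satisfy (1) for $(T_1,T_2)$.

Otherwise, all common vertices lie in one block $B$, and each $T_i\cap B$ is a tree, possibly a single vertex. A spanning tree of $B$ has at most $2\gamma$ leaves: either $B$ is an edge, or each leaf is incident with one of the at most $\gamma$ omitted edges. Extending a tree cannot decrease its number of leaves, so the same bound holds for $T_i\cap B$.

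We can therefore extend $T_i\cap B$ to a subtree $T_i^\circ\subseteq T_i$ with at most $2\gamma$ leaves, all of them leaves of $T_i$. If $T_i^\circ=T_i$ for both $i$, then a single part suffices. If not, take a leaf of some $T_i$ outside $T_i^\circ$, and follow $T_i$ from it up to, but excluding, the first vertex of degree at least three. This path avoids $T_i^\circ$, and hence avoids the other tree. It is removable and contains just one leaf, so induction and Lemma B.5 apply. ■

**Proof of Corollary 7** The function $\varphi$ is additive over components, so we may assume that $G$ is connected. By Lemma B.3 and $f\ge0$, the value $\varphi(S_i)$ is attained by some $T_i$ that is a subtree or empty. Take the partition of $A=L(T_1)\triangle L(T_2)$ from Theorem 5. Partition $D=S_1\triangle S_2$ into its nonempty intersections with these parts and the singletons of $D\setminus A$.

Given a union $Z$ of the new parts, choose a union $Z'$ of the old parts with $Z'\cap D=Z\cap A$. We check that $L(T_i)\triangle Z'\subseteq S_i\triangle Z$. A vertex on the left is a leaf of one of the trees, and so lies in $S_1\cup S_2$. If it lies in $S_1\cap S_2$, then it belongs to the right side. Otherwise it lies in exactly one $S_j$, and is a leaf of $T_j$ only. It then lies in $A\cap D$, where $L(T_i)$ agrees with $S_i$ and $Z'$ agrees with $Z$.

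Let $F_1,F_2$ satisfy (1) for $Z'$. Then the left side of (2) is at least
$$f(F_1)+f(F_2)=f(F_1\cup F_2)+f(F_1\cap F_2)\ge f(T_1\cup T_2)+f(T_1\cap T_2)=\varphi(S_1)+\varphi(S_2).\qquad■$$

**Proof of Theorem 8** Put $c=c(q)$. Choose an optimal set $S'$ of size $|S|+1$ with $|S\triangle S'|$ minimum. Let $Z_1,\dots,Z_p$ be the parts given by Corollary 7, and put $\beta_j=|Z_j\cap S'|-|Z_j\cap S|$. These integers lie in $[-c,c]$ and sum to $1$.

No nonempty subfamily sums to zero. Otherwise, exchanging the union $Z$ of its parts would preserve both cardinalities. By (2), the set $S'\triangle Z$ would then be optimal and closer to $S$.

Order the $\beta_j$ by taking a positive term when the current partial sum is at most $0$, and a negative term when it is at least $1$. While terms remain, a suitable one exists, since the total is $1$ and no term is zero. All $p+1$ partial sums, including the empty one, lie in $\{1-c,\dots,c\}$. They are distinct by the preceding paragraph. Thus $p\le2c-1$, and
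$$|S\setminus S'|=\tfrac12\bigl(|S\triangle S'|-1\bigr)<c^2.$$
Exactness of the algorithm follows by induction from $S_0=\emptyset$. ■

**Proof of Theorem 11** Put $R=\sum_i(a_i+b_i)$, $\Lambda=2R+1$ and $B=(2N+1)\Lambda$. Take a vertex $o$. The gadget for $a$ has vertex set $V_a\cup\{o\}$, where $V_a=\{v_0,u_1,v_1,\dots,u_N,v_N\}$. Its edges are:

- *heavy edges* $ov_0$ and $u_iv_i$ for $1\le i\le N$, of cost $2B$;
- *links* $v_iu_{i+1}$ for $0\le i<N$, of cost $B-a_i$;
- *spokes* $ov_i$ for $1\le i\le N$, of cost $B+\Lambda-a_i$.

Build the same gadget for $b$, sharing only $o$. The union is a subgraph of $\mathrm{Fan}_{4N+2}$, and all edge costs are positive.

For $0\le i\le N$, let $T(i)$ be the spanning tree of a gadget consisting of the heavy edges, the first $i$ links, and the spokes at $v_{i+1},\dots,v_N$. Its leaves other than $o$ are $v_i,u_{i+1},\dots,u_N$. Combining $T(i)$ in the first gadget with $T(j)$ in the second, where $i+j=m$, gives a spanning tree with $2N+2-m$ leaves. Its cost is
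$$\Gamma-m\Lambda+a_i+b_j,\qquad\text{where }\Gamma:=(6N+4)B+2N\Lambda-R.$$
This proves the lower bound in (3).

Now let $F$ be optimal for this budget. The cost of any subforest equals $B$ times its number of edges, with heavy edges counted twice, plus a remainder in $[-2R,2N\Lambda]$. This interval has length less than $B$. By comparison with the trees above, $F$ is a spanning tree containing every heavy edge.

In each gadget, $F$ therefore has exactly $N$ links and spokes in total. The number of leaves among the $u_i$ is the number of missing links, which equals the number of spokes used. Each link or spoke meets exactly one of the $N+1$ vertices $v_i$, so at least one $v_i$ is a leaf as well. Hence, $F$ has at most $2N-m$ spokes in the two gadgets together. As $\Lambda>2R$, it has exactly this many. Thus it has $m$ links, say $i$ in the first gadget and $j$ in the second, and each gadget has exactly one leaf among its vertices $v_0,\dots,v_N$.

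Let $v_p$ be this leaf in the first gadget. Every other $v_h$ meets exactly one link or spoke of $F$. For $h<p$, this edge is a link, by induction on $h$: there is no spoke at $v_0$, and a spoke at a later $v_h$ would close a cycle with the heavy edges and the preceding links. Hence $p\le i$. Likewise, the corresponding index $p'$ in the second gadget satisfies $p'\le j$. Since the sequences are nondecreasing,
$$f(F)=\Gamma-m\Lambda+a_p+b_{p'}\le\Gamma-m\Lambda+a_i+b_j.$$
This proves (3), and shows that $(i,j)$ attains the maximum. The numbers of leaves of $F$ in $V_a$ and $V_b$ are $N+1-i$ and $N+1-j$. ■
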